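\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm, amssymb, amsmath, amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sv}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\bm{y}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\Sy}{\bm{\Sigma}_{f|y}}
\newcommand{\Ss}{\bm{\Sigma}_{f|s}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[2][]{\left\Vert#2\right\Vert_{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Sharp and design-free error bounds for conditioning Gaussian processes on
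linear combinations of data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process (GP) prediction over a region can be accelerated by conditioning
on a few linear combinations of the data. Arora and Geoga bound the resulting
Kullback-Leibler error for separated data and prediction regions, but their bound
grows with the numbers of data and prediction points and with the conditioning of
two covariance matrices. For a class of kernels that includes every Mat\'ern
model, we show that the same construction has an expected error bound free of all
these quantities, and we give a variant for regions of any shape. For Mat\'ern
models in dimension $d\ge2$ we then determine, up to constant factors, how many
linear combinations are needed in the worst case, jointly in the tolerance $\eps$,
the gap $\delta$ between the regions, and the total precision $\lambda=n/\tau^2$ of
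the data. For a Lipschitz region and unrestricted precision, the answer is
$\delta^{1-d}\log^\gamma(1/(\delta\eps))$, with $\gamma=d-1$ for Markov models and
$\gamma=d$ otherwise. With no gap at all, it is $(\lambda/\eps)^{(d-1)/(2\nu)}$,
where $\nu$ is the smoothness.
\end{abstract}

\section{Introduction}\label{sec:intro}

Filling a hole in a spatial dataset, or searching an unexplored part of the input
space of a computer model, calls for the joint predictive distribution of a
function over a whole region. Let $f$ be a mean-zero Gaussian process (GP) on
$\R^d$ with continuous covariance function $K$. It is observed at distinct points
$\cS=\{x_1,\dots,x_n\}$ of a region $\cD$ through
\begin{equation*}
  y_i=f(x_i)+e_i,\qquad \bm e\sim\mathcal N(\bm 0,\tau^2\bm I),\qquad \tau\ge0,
\end{equation*}
with $\bm e$ independent of $f$. The target is $\bm f=[f(x'_k)]_{k=1}^m$, for
distinct points $\cS'=\{x'_1,\dots,x'_m\}$ of a second region $\cD'$. With
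$\bS=K(\cS,\cS)+\tau^2\bm I$ and $\bm C=K(\cS,\cS')$, the law of $\bm f\sv\by$ is
normal with moments
\begin{equation*}
  \bm\mu_{f|y}=\bm C^T\bS^{-1}\by,\qquad \Sy=K(\cS',\cS')-\bm C^T\bS^{-1}\bm C.
\end{equation*}

These are expensive to evaluate repeatedly when $n$ is large. Arora and Geoga
\cite{AG} propose to replace $\by$ by a summary $\bs=\bQ^T\by\in\R^r$. They choose
interpolation nodes $\tilde x_1,\dots,\tilde x_R$ for $\cD'$, form
$\tilde{\bm C}=[K(x_i,\tilde x_j)]$, and let the columns of $\bQ$ be a basis for
the column space of $\bS^{-1}\tilde{\bm C}$. The loss is the Kullback-Leibler
divergence $\KL(\bQ)=D_{KL}(\bm f\sv\by\;\|\;\bm f\sv\bs)$, which is a function of
$\by$. Their main result \cite[Theorem 2]{AG} states that, for positively
separated regions,
\begin{equation}\label{eq:AG}
  \KL(\bQ)\le\frac{mn\,\kappa(\bS)\,\eps_R^2}{2}\,\Vert\Sy^{-1}\Vert_2\,
  \Vert\bS^{-1}\Vert_2\,\bigl(1+\by^T\bS^{-1}\by\bigr),
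\end{equation}
where $\kappa$ is the condition number and $\eps_R$ is a uniform bound on the error
of interpolating the kernel.

The factor multiplying $\eps_R^2$ is large in the problems for which the method
is intended. It grows with $n$ and $m$, it diverges when two prediction points
approach each other, and without noise it also diverges when two data points do.
So \eqref{eq:AG} does not say whether any fixed $r$ suffices for all designs. It
also leaves open how many linear combinations are \emph{necessary}, and what
happens when the data reach the edge of $\cD'$.

This work answers these three questions. Suppose that $K$ is analytic off the
diagonal and that $f$ has finite smoothness. We show that the Chebyshev
construction of \cite{AG}, unchanged, satisfies
$\E\,\KL(\bQ)\le C\exp(-cR^{1/d})$ with constants that do not depend on $n$, $m$,
$\tau$ or the locations (Theorem \ref{thm:cheb}). A graded choice of nodes handles
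regions of any shape (Theorem \ref{thm:whitney}). Our main result (Theorem
\ref{thm:sharp}) concerns Mat\'ern models with smoothness $\nu$ in dimension
$d\ge2$. Over designs with gap at least $\delta\ge0$ and $n/\tau^2\le\lambda$, the
number of linear combinations that is necessary and sufficient for expected loss
$\eps$ has order
\begin{equation}\label{eq:intro}
  N(h)\left(1+\log\frac{\min\{\lambda h^{2\nu},\,1/h\}}{\eps}\right)^{\gamma},
  \qquad h=\max\bigl\{\delta,\ (\eps/\lambda)^{1/(2\nu)}\bigr\}.
\end{equation}
Here $N(h)$ is the packing number of the boundary of $\cD'$ at scale $h$. The
exponent $\gamma$ is $d-1$ if $\nu+d/2$ is an integer and $d$ otherwise.

Several lines of earlier work are related. For a given linear Gaussian problem,
optimal reductions are known to solve a generalized eigenvalue problem
\cite{giraldi,spantini}; our question is how large those eigenvalues can be over
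all designs. Convergence rates for inducing-variable approximations \cite{burt}
concern the whole posterior, and there the number of variables must grow with $n$.
Graded subdivisions give entrywise rank bounds for kernel matrices between
touching cubes \cite{khan}, and inverses of discretized local and fractional
elliptic operators have low-rank far-field blocks \cite{bebendorf,karkulik}. In a
fixed geometry, the rate $\exp(-cr^{1/d})$ is classical for analytic functions. The
rate $\exp(-cr^{1/(d-1)})$ is known for solutions of second-order elliptic
equations, even with rough coefficients \cite{hauck}, following \cite{babuska}. An
area law for the mutual information of a Gaussian field appears in
\cite{schroefl}. To our knowledge, the new results here are the uniformity of the
Kullback-Leibler bounds over designs and the two-sided law \eqref{eq:intro}. Our
lower bound borrows two devices: the Fourier-Laplace proof of reflection
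positivity, as used for Riesz kernels in \cite{frank}, and the use of vanishing
moments to decouple distant blocks \cite{bcr}.

Section \ref{sec:free} gives the design-free upper bounds, Section \ref{sec:sharp}
gives the sharp result and its consequences, and Section \ref{sec:discussion}
discusses what remains open. All proofs are in the appendix.

\section{Design-Free Conditioning on Linear Combinations}\label{sec:free}

We take $\cD$ and $\cD'$ to be disjoint nonempty subsets of $[0,1]^d$, which covers
any bounded configuration after rescaling. The matrix $\bQ$ has full column rank
and does not depend on $\by$. We write $\bm\mu_{f|s}$ and $\Ss$ for the moments of
$\bm f\sv\bs$, and $\mathrm{sp}(\cdot)$ for a column space. Expectations and
probabilities refer to the law of $\by$ under the model.

\subsection{Probabilistic idea: whitening the interpolation residual}

For nodes as above and any $\bm U\in\R^{m\times R}$, typically an interpolation
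matrix, define
\begin{equation}\label{eq:eta}
  \bm E=\bm C-\tilde{\bm C}\bm U^T,\qquad
  \eta=\bigl\Vert\bS^{-1/2}\bm E\,\Sy^{-1/2}\bigr\Vert_F^2 .
\end{equation}
This one number controls the mean, the covariance and the divergence.

\begin{proposition}\label{prop:eta}
Let $K$ be any covariance function for which $\bS$ and $\Sy$ are invertible. For
every $\bQ$,
\begin{equation}\label{eq:logdet}
  \E\,\KL(\bQ)=\tfrac12\log\det\bigl(\Sy^{-1}\Ss\bigr).
\end{equation}
If $\mathrm{sp}(\bQ)\supseteq\mathrm{sp}(\bS^{-1}\tilde{\bm C})$, then for all
$\by$ and all $t\ge0$,
\begin{gather*}
  \Sy\preceq\Ss\preceq(1+\eta)\Sy,\qquad
  \bigl\Vert\Sy^{-1/2}(\bm\mu_{f|y}-\bm\mu_{f|s})\bigr\Vert_2^2
  \le\eta\,\by^T\bS^{-1}\by,\\
  \KL(\bQ)\le\frac\eta2\bigl(1+\by^T\bS^{-1}\by\bigr),\qquad
  \E\,\KL(\bQ)\le\frac\eta2,\qquad
  \mathbb P\{\KL(\bQ)>2\eta(1+t)\}\le e^{-t}.
\end{gather*}
\end{proposition}

The identity \eqref{eq:logdet} is the usual formula for a Gaussian conditional
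mutual information. If the entries of $\bm E$ are at most $\eps_R$ in modulus, then
$\eta\le mn\eps_R^2\Vert\Sy^{-1}\Vert_2\Vert\bS^{-1}\Vert_2$. So \eqref{eq:AG} holds
for every kernel with the factor $\kappa(\bS)$ deleted. To remove the other factors
we use the fact that $\bm E$ is a sample of a smooth function.

\subsection{Sobolev control of whitened matrices}

Write $\norm[H^q]{\phi}^2=\sum_{|\alpha|\le q}\norm[L^2(\R^d)]{\partial^\alpha\phi}^2$.
We make two assumptions, with constants $M,A\ge1$ and an integer $q>d/2$. Neither
requires stationarity.
\begin{itemize}
\item[(A1)] $K$ is smooth off the diagonal, and
$|\partial^\alpha K(x,x')|\le M\,|\alpha|!\,(A/|x-x'|)^{|\alpha|}$ for all $x\ne x'$
and all multi-indices $\alpha$ in the $2d$ variables.
\item[(A2)] $|\sum_ja_j\phi(z_j)|^2\le M\norm[H^q]{\phi}^2\Var\bigl(\sum_ja_jf(z_j)\bigr)$
for all $\phi\in H^q$ and all finite collections of points $z_j$ and weights $a_j$.
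\end{itemize}
A scale mixture $K(x-x')=\int_0^\infty e^{-t|x-x'|^2}\pi(\dif t)$ is holomorphic and
bounded on the cone $|\mathrm{Im}\,z|<|\mathrm{Re}\,z|$, so Cauchy's estimates give
(A1). By Cauchy-Schwarz, (A2) holds whenever the spectral density is at least
$c(1+|\omega|^2)^{-q}$. Both assumptions therefore hold for every Mat\'ern model.

They also hold for the powered exponential and generalized Cauchy models,
$e^{-|x|^\alpha}$ and $(1+|x|^\alpha)^{-\beta/\alpha}$ with $0<\alpha<2$. These are
scale mixtures with $\pi(t,\infty)\sim ct^{-\alpha/2}$, by Karamata's Tauberian
theorem. The part of the mixture with $|\omega|^2<t\le2|\omega|^2$ then contributes
at least $c|\omega|^{-d-\alpha}$ to the spectral density for large $\omega$.
Geometric anisotropy changes only the constants.

\begin{proposition}\label{prop:transfer}
Under \emph{(A2)}, the matrices $\bS$ and $\Sy$ are invertible. Suppose that
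$G\in C_c^\infty(\R^d\times\R^d)$ satisfies $G(x_i,x'_k)=\bm E_{ik}$ and
$G(\cdot,x_i)\equiv0$ for all $i$ and $k$. Then
\begin{equation*}
  \eta\le M^2\sum_{|\alpha|,|\beta|\le q}
  \bigl\Vert\partial_x^\alpha\partial_{x'}^\beta G\bigr\Vert_{L^2}^2 .
\end{equation*}
\end{proposition}

A single function $G$, the interpolation residual multiplied by cutoffs, serves
for all designs and all noise levels.

\subsection{Efficiency analysis with Chebyshev nodes}

Our first theorem is about the matrix $\bQ$ of \cite[Theorem 2]{AG} itself.

\begin{theorem}\label{thm:cheb}
Assume \emph{(A1)} and \emph{(A2)}. Let $\cD'$ be a hyper-rectangle with
$\dist(\cD,\cD')\ge\delta>0$. Let the nodes be its tensor Chebyshev grid of size
$R=p^d$, and let $\bm U$ be the interpolation matrix. There are $C,c>0$, depending
only on $K$, $\cD'$ and $\delta$, such that
\begin{equation*}
  \eta\le C\exp(-cR^{1/d})
\end{equation*}
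for all finite $\cS\subset\cD$ and $\cS'\subset\cD'$ and all $\tau\ge0$.
\end{theorem}

By Proposition \ref{prop:eta}, $\mathcal O(\log^d(1/\eps))$ linear combinations give
expected loss $\eps$, however dense or clustered the two designs are. They also
reproduce the conditional variance of every linear functional of $\bm f$ to
\emph{relative} error $2\eps$.

Some assumption like (A2) is needed. For the squared exponential kernel, $f$ is
determined by its values on any ball, so $\Sy\to\bm 0$ as the data fill a ball with
$\tau$ fixed. If $m=r+1$, some nonzero combination of the entries of $\bm f$ is
independent of $\bs$. Then \eqref{eq:logdet} diverges, whichever $\bQ$ with $r$
columns is used.

\subsection{Efficiency analysis with arbitrary prediction domains}

For an irregular region or a narrow gap, the nodes should be graded toward the
data. Call a closed dyadic cube $J\subset[0,1]^d$, with side $\ell_J$ and center
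$c_J$, \emph{admissible} if $\ell_J\le\dist(c_J,\cD)/(16Ad)$. Let $\cW$ be the set
of maximal admissible cubes that meet $\cD'$. This is a Whitney-type cover of
$\cD'$.

\begin{theorem}\label{thm:whitney}
Assume \emph{(A1)} and \emph{(A2)}, and let $\dist(\cD,\cD')\ge\delta$ with
$0<\delta\le1$. For each integer $p>q$ there is a set of $R\le|\cW|\,p^d$ nodes such
that, for all finite $\cS\subset\cD$ and $\cS'\subset\cD'$ and all $\tau\ge0$, a
suitable $\bm U$ gives
\begin{equation*}
  \eta\le C\delta^{-C}4^{-p},\qquad C=C(d,M,A,q).
\end{equation*}
If $K$ is a Mat\'ern covariance and $\nu+d/2$ is an integer, the same holds with
$R\le(2\nu+d)\,|\cW|\,p^{d-1}$.
\end{theorem}

In the first case the nodes can be Chebyshev grids on the doubled cubes. In both
cases $\bQ$ is assembled as before, from $R$ solves with $\bS$. Unlike the bound for
general nodes in \cite[Theorem 4]{AG}, this one involves no condition number of an
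interpolation matrix.

\section{The optimal number of linear combinations}\label{sec:sharp}

\subsection{Matching upper and lower bounds}

From now on $d\ge2$, and $K$ is a positive multiple of the Mat\'ern covariance
\begin{equation*}
  K_\theta(x)=(2\pi)^{-d}\int_{\R^d}e^{i\omega\cdot x}
  (\theta^2+|\omega|^2)^{-\zeta}\dif\omega,\qquad \zeta=\nu+d/2,\quad\nu,\theta>0.
\end{equation*}
The field is Markov exactly when $\zeta$ is an integer (see \cite{lindgren}). Put
$\gamma=d-1$ in that case and $\gamma=d$ otherwise.

Let $\cD'\subset(0,1)^d$ be nonempty and compact, and assume the two-sided
\emph{corkscrew condition} of \cite{jerison}. That is, for some $a\in(0,1)$, every
ball $B(z,t)$ with $z\in\partial\cD'$ and $t\le a$ contains a ball of radius $at$
inside $\cD'$ and another disjoint from $\cD'$. Closures of Lipschitz domains
qualify, and so do fractal regions such as the Koch snowflake. Let $N(t)$ be the
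largest number of points of $\partial\cD'$ at mutual distances at least $t$, and set
\begin{equation*}
  \cD_\delta=\{x\in[0,1]^d\setminus\cD':\ \dist(x,\cD')\ge\delta\},\qquad\delta\ge0.
\end{equation*}
Define $r^*(\eps,\delta,\lambda)$ as the least $r$ with the following property: for
all finite $\cS\subset\cD_\delta$ and $\cS'\subset\cD'$ and all $\tau$ with
$n/\tau^2\le\lambda$, some $\bQ$ with at most $r$ columns has $\E\,\KL(\bQ)\le\eps$.
The value $\lambda=\infty$ places no restriction on $n$ or $\tau$.

\begin{theorem}\label{thm:sharp}
There are $h_0\in(0,1)$ and $c,C>0$, depending only on $K$ and $\cD'$, for which the
following holds. Let $\eps\in(0,1]$, $\delta\ge0$ and $\lambda\in(0,\infty]$, and put
\begin{equation*}
  h=\max\bigl\{\delta,\ (\eps/\lambda)^{1/(2\nu)}\bigr\},\qquad
  L=1+\log\frac{\min\{\lambda h^{2\nu},\,1/h\}}{\eps}.
\end{equation*}
If $0<h\le h_0$, then
\begin{equation*}
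  c\,N(h)\,L^\gamma\ \le\ r^*(\eps,\delta,\lambda)\ \le\ C\,N(h)\,L^\gamma .
\end{equation*}
The upper bound is attained by a matrix $\bQ$ that does not depend on $\cS'$.
\end{theorem}

The length $h$ is an effective gap. It is the larger of the physical gap and the
scale below which noise hides the fluctuations of $f$. Each boundary patch of size
$h$ costs of order $L^\gamma$ linear combinations, and the interior of $\cD'$ changes
the total by only a constant factor.

\subsection{Three regimes}

We write $\asymp$ for equality up to constant factors, and take $\cD'$ to be
Lipschitz, so that $N(h)\asymp h^{1-d}$.

\emph{A fixed gap.} Fix $\delta\in(0,h_0]$ and let $\lambda=\infty$. For large $r$,
the worst-case expected loss of the best $r$ linear combinations lies between
$\exp(-Cr^{1/\gamma})$ and $\exp(-cr^{1/\gamma})$. So for non-Markov models the
construction of \cite{AG} has the best possible exponent, by Theorem
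\ref{thm:cheb}. For Markov models the best exponent is $1/(d-1)$, and the nodes of
Theorem \ref{thm:whitney} attain it. A design-free bound of the form $Ce^{-cr}$
exists if and only if $d=2$ and $\nu$ is an integer.

\emph{A shrinking gap.} Uniformly in $\eps\in(0,1]$ and $\delta\in(0,h_0]$,
\begin{equation*}
  r^*(\eps,\delta,\infty)\asymp\delta^{1-d}\log^\gamma\frac1{\delta\eps}.
\end{equation*}
The nodes of Theorem \ref{thm:whitney} are thus optimal up to a constant factor,
even against summaries tailored to the prediction points.

\emph{No gap.} If $\delta=0$ then $L=1$, and for all large $\lambda/\eps$,
\begin{equation*}
  r^*(\eps,0,\lambda)\asymp(\lambda/\eps)^{(d-1)/(2\nu)} .
\end{equation*}
With noisy data the separation hypothesis can therefore be dropped. For any design
outside $\cD'$ and any large $r$, the expected loss can be made at most
$C(n/\tau^2)\,r^{-2\nu/(d-1)}$, provided this quantity is at most one. This algebraic
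rate is the true worst-case rate. For instance, with $d=2$ and $\nu=3/2$,
$\mathcal O((n/(\tau^2\eps))^{1/3})$ linear combinations suffice.

\section{Discussion}\label{sec:discussion}

For processes of finite smoothness, the sample sizes and matrix norms in
\eqref{eq:AG} can all be removed from the expected loss. For Mat\'ern models, the
size of a nearly sufficient linear summary is determined by the boundary of the
prediction region, the effective gap, the tolerance and the Markov property.

Three limitations suggest further work. First, the lower bound is a worst case
under a budget on $n/\tau^2$, and its proof uses large $n$. We do not claim that it
is sharp when $n$ and $\tau$ are prescribed separately. Second, when
$\lambda h^{2\nu}<1/h$ our upper bound uses generalized eigenvectors, and it would be
useful to attain it with Kriging weights at explicit nodes. Third, we have not
tried to optimize the constants, and the lower bound for non-Markov models
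degenerates as $\zeta$ approaches an integer. Describing that crossover would show
how much a nearly Markov model gains at moderate tolerances.

\begin{thebibliography}{99}
\bibitem{AG} S.~Arora and C.~J. Geoga. Fast and accurate conditioning for
large-scale Gaussian process prediction problems. arXiv:2605.02574, 2026.
\bibitem{babuska} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces
for generalized finite element methods with application to multiscale problems.
\emph{Multiscale Model. Simul.} 9, 2011.
\bibitem{bebendorf} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal H$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients. \emph{Numer. Math.} 95, 2003.
\bibitem{bcr} G.~Beylkin, R.~Coifman and V.~Rokhlin. Fast wavelet transforms and
numerical algorithms I. \emph{Comm. Pure Appl. Math.} 44, 1991.
\bibitem{burt} D.~R. Burt, C.~E. Rasmussen and M.~van der Wilk. Convergence of
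sparse variational inference in Gaussian processes regression. \emph{J. Mach.
Learn. Res.} 21, 2020.
\bibitem{frank} R.~L. Frank and E.~H. Lieb. Inversion positivity and the sharp
Hardy-Littlewood-Sobolev inequality. \emph{Calc. Var. Partial Differential
Equations} 39, 2010.
\bibitem{giraldi} L.~Giraldi, O.~P. Le Ma\^itre, I.~Hoteit and O.~M. Knio. Optimal
projection of observations in a Bayesian setting. arXiv:1709.06606, 2017.
\bibitem{hauck} M.~Hauck, C.~Ma and D.~Peterseim. Local approximation of
$A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230,
2026.
\bibitem{jerison} D.~S. Jerison and C.~E. Kenig. Boundary behavior of harmonic
functions in non-tangentially accessible domains. \emph{Adv. Math.} 46, 1982.
\bibitem{karkulik} M.~Karkulik and J.~M. Melenk. $\mathcal H$-matrix approximability
of inverses of discretizations of the fractional Laplacian. arXiv:1808.04274, 2018.
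\bibitem{khan} R.~Khan, V.~A. Kandappan and S.~Ambikasaran. HODLR$d$D: a new
black-box fast algorithm for $N$-body problems in $d$-dimensions with guaranteed
error bounds. arXiv:2209.05819, 2022.
\bibitem{lindgren} F.~Lindgren, H.~Rue and J.~Lindstr\"om. An explicit link between
Gaussian fields and Gaussian Markov random fields: the stochastic partial
differential equation approach. \emph{J. R. Stat. Soc. B} 73, 2011.
\bibitem{schroefl} M.~Schr\"ofl and S.~Floerchinger. Relative entropy and mutual
information in Gaussian statistical field theory. \emph{Ann. Henri Poincar\'e},
2024.
\bibitem{spantini} A.~Spantini, T.~Cui, K.~Willcox, L.~Tenorio and Y.~Marzouk.
Goal-oriented optimal approximations of Bayesian linear inverse problems.
arXiv:1607.01881, 2016.
\bibitem{trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation
Practice}. SIAM, 2019.
\end{thebibliography}

\appendix

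\section{Proofs for Section \ref{sec:free}}

The constants $c$ and $C$ are positive and may change from line to line. They never
depend on $p$, on the designs or on $\tau$.

\begin{proof}[Proof of Proposition \ref{prop:eta}]
Let $\bm\Pi$ be the orthogonal projector onto $\mathrm{sp}(\bS^{1/2}\bQ)^\perp$, so
that
\begin{equation*}
  \bQ(\bQ^T\bS\bQ)^{-1}\bQ^T=\bS^{-1/2}(\bm I-\bm\Pi)\bS^{-1/2}.
\end{equation*}
Put $\bm z=\bS^{-1/2}\by\sim\mathcal N(\bm0,\bm I)$,
$\bm B=\bm\Pi\bS^{-1/2}\bm C\Sy^{-1/2}$ and $\bm W=\bm I+\bm B^T\bm B$. Then
\begin{equation*}
  \Sy^{-1/2}(\bm\mu_{f|y}-\bm\mu_{f|s})=\bm B^T\bm z,\qquad
  \Sy^{-1/2}\Ss\Sy^{-1/2}=\bm W,
\end{equation*}
and the formula for the divergence between normal laws gives
\begin{equation*}
  2\,\KL(\bQ)=\tr\bm W^{-1}-m+\log\det\bm W+\bm z^T\bm B\bm W^{-1}\bm B^T\bm z .
\end{equation*}
The last term has mean $m-\tr\bm W^{-1}$, which proves \eqref{eq:logdet}.

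If $\mathrm{sp}(\bQ)\supseteq\mathrm{sp}(\bS^{-1}\tilde{\bm C})$, then
$\bm\Pi\bS^{-1/2}\tilde{\bm C}=\bm0$. We may then replace $\bm C$ by $\bm E$ in the
definition of $\bm B$, so $\norm[F]{\bm B}^2\le\eta$. Hence $\log\det\bm W\le\eta$ and
$2\,\KL(\bQ)\le\eta+Z$, where $Z=\Vert\bm B^T\bm z\Vert_2^2\le\eta\norm[2]{\bm z}^2$.
This gives every claim except the tail bound.

For the tail bound, assume $\eta>0$. Then $Z/\eta$ is a combination of independent
$\chi^2_1$ variables with weights $w_j\ge0$ and $\sum_jw_j\le1$. Therefore
$\E e^{Z/(4\eta)}=\prod_j(1-w_j/2)^{-1/2}\le\prod_j2^{w_j/2}\le\sqrt2$. By Markov's
inequality, $Z\le\eta(4t+2\log2)$ with probability at least $1-e^{-t}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
For $\phi\in H^q$ and $\bm a\in\R^n$, (A2) gives
$|\bm a^T\phi(\cS)|^2\le M\norm[H^q]{\phi}^2\bm a^T\bS\bm a$. Let $H_0$ be the closed
subspace of functions in $H^q$ that vanish on $\cS$. For $\phi\in H_0$ and
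$\bm b\in\R^m$, take $\bm a=\bS^{-1}\bm C\bm b$. Independent noise only increases a
variance, so
\begin{equation*}
  |\bm b^T\phi(\cS')|^2=|\bm b^T\phi(\cS')-\bm a^T\phi(\cS)|^2
  \le M\norm[H^q]{\phi}^2\Var(\bm b^T\bm f-\bm a^T\by)
  =M\norm[H^q]{\phi}^2\,\bm b^T\Sy\bm b .
\end{equation*}
A function in $H^q$ can take any values at finitely many distinct points, so the two
inequalities show that $\bS$ and $\Sy$ are invertible. They also show that the maps
$T\phi=\bS^{-1/2}\phi(\cS)$ on $H^q$ and $T'\phi=\Sy^{-1/2}\phi(\cS')$ on $H_0$ have
norm at most $\sqrt M$.

The function $G$ lies in the Hilbert tensor product $H^q\otimes H_0$, and its squared
norm there is the sum in the statement. Finally,
$(T\otimes T')G=\bS^{-1/2}\bm E\Sy^{-1/2}$ and $\norm{T\otimes T'}\le M$.
\end{proof}

In the next two proofs, $\cD^+$ is the open $\delta/4$-neighborhood of $\cD$. We fix
$\chi\in C_c^\infty(\cD^+)$ that equals one on $\cD$ and whose derivatives of order
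$j\le q$ are at most $C\delta^{-j}$.

\begin{proof}[Proof of Theorem \ref{thm:cheb}]
Let $g=\partial_x^\alpha K(x,\cdot)$ with $x\in\cD^+$ and $|\alpha|\le q$. By (A1),
all these functions extend holomorphically, with a common bound, to one complex
neighborhood of $\cD'$. Let $\mathcal E_\rho$ be the product of the closed Bernstein
ellipses with parameter $\rho$ around the sides of $\cD'$. Choose $\rho>1$ so that
$\mathcal E_{\rho^2}$ lies in that neighborhood and within $\delta/4$ of $\cD'$.

We use three standard facts, applied in each variable \cite[Chapters 4 and
8]{trefethen}. The coefficient of the tensor Chebyshev polynomial $T_k$ in $g$ is at
most $C\rho^{-2|k|}$ in modulus. On $\mathcal E_\rho$ we have $|T_k|\le\rho^{|k|}$. The
interpolation operator $I$ fixes $T_k$ if $\max_jk_j<p$, and otherwise maps it to $0$
or to some $\pm T_{k'}$ with $|k'|\le|k|$. Hence
\begin{equation*}
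  \sup_{\mathcal E_\rho}|g-Ig|\le C\sum_{\max_jk_j\ge p}\rho^{-|k|}\le C\rho^{-p}.
\end{equation*}
Let $\chi'\in C_c^\infty(\R^d)$ equal one on $\cD'$ and be supported in the interior
of $\mathcal E_\rho$. By Cauchy's estimates, the derivatives of $g-Ig$ up to order $q$
are at most $C\rho^{-p}$ on the support of $\chi'$. Apply Proposition
\ref{prop:transfer} to $G(x,x')=\chi(x)\chi'(x')[K(x,\cdot)-IK(x,\cdot)](x')$ to get
$\eta\le C\rho^{-2p}$.
\end{proof}

\begin{lemma}\label{lem:jets}
Let $\zeta$ be a positive integer. The Taylor polynomials of degree less than $p$, at
a fixed point, of smooth local solutions of $(\theta^2-\Delta)^\zeta u=0$ form a space
of dimension at most $2\zeta p^{d-1}$.
\end{lemma}

\begin{proof}
If $\alpha_d\ge2\zeta$, differentiating the equation expresses $\partial^\alpha u$
through derivatives of total order at most $|\alpha|$ and of lower order in $x_d$. By
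induction on $\alpha_d$, the Taylor polynomial is determined by the derivatives with
$|\alpha|<p$ and $\alpha_d<2\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whitney}]
\emph{Geometry.} The unit cube is not admissible, and every sufficiently small dyadic
cube that meets $\cD'$ is. So $\cW$ covers $\cD'$, and each $J\in\cW$ has a parent that
is not admissible. It follows that every point of $J$ is within $C\ell_J$ of $\cD$.
Hence $\ell_J\ge c\delta$ and $|\cW|\le C\delta^{-d}$.

Let $J^*$ be the cube with center $c_J$ and side $2\ell_J$, and put
$\rho_J=\dist(c_J,\cD)$. Since $J$ is admissible and meets $\cD'$, we have
$\rho_J\ge\delta/2$. For $x\in\cD^+$ and $x'\in J^*$ this gives
$|x-x'|\ge\rho_J-\delta/4-\sqrt d\,\ell_J\ge\rho_J/4$.

\emph{Nodes.} In general, let $\mathcal P_J$ be the space of polynomials of degree less
than $p$ in each variable. In the Mat\'ern case with integer $\zeta$, the kernel solves
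$(\theta^2-\Delta)^\zeta K=0$ away from the origin, and we let $\mathcal P_J$ be the
space of Lemma \ref{lem:jets} at $c_J$. Choose $\dim\mathcal P_J$ nodes in $J^*$ for
which the interpolation operator $I_J$ onto $\mathcal P_J$ has norm at most $p^d$ on
$C(J^*)$. Nodes that maximize the modulus of the Vandermonde determinant (Fekete
points) have this property, because their Lagrange functions are bounded by one. For
the full tensor space, the Chebyshev grid has it too.

\emph{Local error.} Let $g=\partial_x^\alpha K(x,\cdot)$ with $x\in\cD^+$ and
$|\alpha|\le q$. Let $g_p\in\mathcal P_J$ be its Taylor polynomial of degree less than
$p$ at $c_J$. For $|\beta|\le q$, Taylor's theorem and (A1) give, on $J^*$,
\begin{equation*}
  |\partial^\beta(g-g_p)|\le\frac{(d\ell_J)^{p-|\beta|}}{(p-|\beta|)!}\,
  M(p+|\alpha|)!\Bigl(\frac{4A}{\rho_J}\Bigr)^{p+|\alpha|}
  \le Cp^{2q}\delta^{-2q}4^{-p},
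\end{equation*}
since $4Ad\ell_J/\rho_J\le1/4$. Now $g-I_Jg=(g-g_p)-I_J(g-g_p)$. Markov's inequality
for polynomials bounds $|\partial^\beta I_J(g-g_p)|$ by
$(p^2/\ell_J)^{|\beta|}p^d\sup_{J^*}|g-g_p|$. So the residual
$e_J(x,\cdot)=K(x,\cdot)-I_JK(x,\cdot)$ satisfies
\begin{equation*}
  |\partial_x^\alpha\partial_{x'}^\beta e_J|\le Cp^{4q+d}\delta^{-3q}4^{-p}
  \le C\delta^{-3q}2^{-p}\qquad\text{on }\cD^+\times J^*.
\end{equation*}

\emph{Gluing.} Take smooth $\chi_J:\R^d\to[0,1]$, equal to one on $J$ and supported in
the interior of $J^*$, with derivatives of order $j\le q$ at most $C\delta^{-j}$. Order
$\cW$ and put $\phi_J=\chi_J\prod_{J'<J}(1-\chi_{J'})$. Then $\sum_J\phi_J=1$ on $\cD'$,
and the derivatives of $\phi_J$ up to order $q$ are at most $C(|\cW|/\delta)^q$. Define
\begin{equation*}
  G(x,x')=\chi(x)\sum_{J\in\cW}\phi_J(x')\,e_J(x,x').
\end{equation*}
This function vanishes for $x'\in\cD$. On $\cS\times\cS'$ it equals
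$\bm C-\tilde{\bm C}\bm U^T$, where the entries of $\bm U$ are the Lagrange functions
multiplied by $\phi_J$ and evaluated on $\cS'$. It is supported in a fixed bounded set,
and the derivatives that appear in Proposition \ref{prop:transfer} are at most
$C\delta^{-C}2^{-p}$. That proposition completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:sharp}}

Constants now depend only on $K$ and $\cD'$. Powers of $p$ are absorbed into factors
$C^p$ without comment. A volume comparison gives the \emph{doubling} bound
$N(t)\le C(b,d)\,N(bt)$ for every $b\ge1$.

\subsection{Two preliminary estimates}

\begin{lemma}\label{lem:pack}
For $0<h\le t\le1$ we have $N(h)\ge c\,(t/h)^{d-1}N(t)$. In particular,
$N(h)\ge c/h$.
\end{lemma}

\begin{proof}
Since $N$ is nonincreasing, it suffices to treat $t\le a$. Take $N(3t)\ge cN(t)$
boundary points $z$ at mutual distances at least $3t$. In each $B(z,t)$, join the
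centers of the two corkscrew balls by a segment. Translate the segment by vectors
orthogonal to it and of length less than $at$. Each translate lies in $B(z,t)$ and
joins $\cD'$ to its complement, so it meets $\partial\cD'$. At least $c(t/h)^{d-1}$ of
these vectors can be chosen at mutual distances at least $h$. The resulting boundary
points, for all $z$ together, are at mutual distances at least $h$.
\end{proof}

\begin{lemma}\label{lem:deriv}
There is $C=C(d,\nu)$ such that $|\partial^\alpha K_\theta(x)|\le C^jj!\,|x|^{2\nu-j}$
for all $\theta>0$, $x\ne0$ and $|\alpha|=j\ge2\nu+1$.
\end{lemma}

\begin{proof}
We have $K_\theta(x)=c(d,\nu)\int_0^\infty t^{\nu-1}e^{-\theta^2t}e^{-|x|^2/(4t)}\dif t$.
On the complex polydisc of radius $\sqrt{jt}$ about $x$, the function
$e^{-z\cdot z/(4t)}$ has modulus at most $e^{dj/4}e^{-|x|^2/(8t)}$. Cauchy's estimates
therefore give
\begin{equation*}
  |\partial^\alpha K_\theta(x)|
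  \le C^jj!\,j^{-j/2}\int_0^\infty t^{\nu-1-j/2}e^{-|x|^2/(8t)}\dif t
  =C^jj!\,j^{-j/2}\,\Gamma(j/2-\nu)\,(8/|x|^2)^{j/2-\nu},
\end{equation*}
and $\Gamma(j/2-\nu)\le Cj^{j/2}$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:sharp}]
\emph{Case 1: $1/h\le\lambda h^{2\nu}$.} Here $\lambda h^{2\nu}>\eps$, so $h=\delta$ and
$L=1+\log(1/(\delta\eps))$. Apply Theorem \ref{thm:whitney} with $\cD=\cD_\delta$. A cube
of $\cW$ with side $\ell$ meets $\cD'$ and is within $C\ell$ of $\cD$, so it is within
$C\ell$ of $\partial\cD'$. There are at most $CN(\ell)$ such cubes. By Lemma
\ref{lem:pack} and doubling,
\begin{equation}\label{eq:geom}
  N(\ell)\le C(h/\ell)^{d-1}N(h)\qquad\text{for }ch\le\ell\le1.
\end{equation}
Summing over dyadic $\ell$ gives $|\cW|\le CN(h)$, because $d\ge2$. Some $p\le CL$ makes
$\eta\le\eps$, and Proposition \ref{prop:eta} gives $r^*\le CN(h)L^\gamma$.

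\medskip\noindent
\emph{Case 2: $\lambda h^{2\nu}<1/h$.} Now $\lambda<\infty$ and $\tau>0$. Put
$h_1=(\eps/\lambda)^{1/(2\nu)}\le h$, so that $L=1+2\nu\log(h/h_1)$.

\emph{Step 1: reduction to a width.} Let $F$ be the closed linear span of
$\{f(x'):x'\in\cD'\}$ in $L^2(\mathbb P)$. Write $\by=\bm g+\bm e'$, where $g_i$ is the
projection of $f(x_i)$ on $F$. Then $\bm e'$ is independent of $F$, and
$\bm B=\Var(\bm e')\succeq\tau^2\bm I$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of
$\bm B^{-1/2}\Var(\bm g)\bm B^{-1/2}$. Let $\bQ$ be $\bm B^{-1/2}$ times the leading $r$
eigenvectors, as in \cite[Theorem 3.6]{giraldi}, or $\bQ=\bm I$ if $r\ge n$. This matrix
does not depend on $\cS'$.

Given $\bm g$, the vectors $\by$ and $\bm f$ are independent. In terms of mutual
information, therefore,
\begin{equation*}
  \E\,\KL(\bQ)=I(\bm f;\by\sv\bs)\le I(\bm g;\by\sv\bs)=I(\bm g;\by)-I(\bm g;\bs)
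  =\tfrac12\sum_{j>r}\log(1+\mu_j).
\end{equation*}
Each $\mu_j$ is at most $\tau^{-2}$ times the $j$-th eigenvalue of $\Var(\bm g)$. By the
Eckart-Young theorem, every subspace $V\subset F$ of dimension at most $r$ satisfies
\begin{equation*}
  \E\,\KL(\bQ)\le\frac1{2\tau^2}\sum_{i=1}^n\dist(g_i,V)^2
  \le\frac\lambda2\,\max_i\dist(g_i,V)^2 .
\end{equation*}
For $\xi\in F$ put $u_\xi(x)=\E[\xi f(x)]$. Then $\dist(g_i,V)$ is the supremum of
$|u_\xi(x_i)|$ over $\xi\in F$ with $\xi\perp V$ and $\norm{\xi}\le1$. Since
$\lambda h_1^{2\nu}=\eps$, it suffices to find at most $CN(h)L^\gamma$ continuous linear
conditions on $\xi$ that, together with $\norm{\xi}\le1$, imply
\begin{equation}\label{eq:goal}
  \sup_{\cD_\delta}|u_\xi|\le h_1^\nu .
\end{equation}

\emph{Step 2: regularity of $u_\xi$.} First let $\xi=\sum_kb_kf(z_k)$ be a finite sum
with $z_k\in\cD'$. The form of the spectral density gives
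\begin{equation}\label{eq:rkhs}
  \norm[H^\zeta]{u_\xi}\le C\norm{\xi},\qquad
  \Bigl|\sum_kb_k\phi(z_k)\Bigr|\le C\norm{\xi}\norm[H^\zeta]{\phi}.
\end{equation}
Fix $x\in[0,1]^d\setminus\cD'$ and put $\rho=\dist(x,\cD')$. Let
$\chi_0\in C_c^\infty(B(0,1))$ equal one on $B(0,1/2)$. Then
$\partial^\alpha u_\xi(x)=\sum_kb_k\phi(z_k)$, where
\begin{equation*}
  \phi(z)=\bigl(1-\chi_0((x-z)/\rho)\bigr)\,(\partial^\alpha K)(x-z).
\end{equation*}
Let $q=\lceil\zeta\rceil$ and $|\alpha|=p\ge2\nu+d$. By Lemma \ref{lem:deriv}, the
derivatives of $\phi$ of order $j\le q$ have $L^2$ norm at most
$C^pp!\,\rho^{2\nu-p-j+d/2}$. The inequality
$\norm[H^\zeta]{\phi}\le C\norm[L^2]{\phi}^{1-\zeta/q}\norm[H^q]{\phi}^{\zeta/q}$ and
\eqref{eq:rkhs} then give, for some $C_1\ge1$,
\begin{equation}\label{eq:interior}
  |\partial^\alpha u_\xi(x)|\le C_1^p\,p!\,\rho^{\nu-p}\norm{\xi}.
\end{equation}
For smaller $|\alpha|$ the function $\phi$ still lies in $H^\zeta$, since the derivatives
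of $K$ decay exponentially. So every derivative of $u_\xi$ is bounded by a multiple of
$\norm{\xi}$, locally uniformly off $\cD'$.

By density, $u_\xi$ is smooth off $\cD'$ for every $\xi\in F$, and its derivatives at a
point there are continuous functionals of $\xi$. Both \eqref{eq:interior} and the first
bound in \eqref{eq:rkhs} extend to $F$. For integer $\zeta$, so does the equation
$(\theta^2-\Delta)^\zeta u_\xi=0$ off $\cD'$.

\emph{Step 3: the conditions.} For a dyadic cube $J$ put $\rho_J=\dist(c_J,\cD')$. Call
$J$ \emph{far} if $\ell_J\le\rho_J/(2dC_1)$, and \emph{small} if $\ell_J\le bh_1$, where
$b\in(0,1)$ is a constant chosen below. Subdivide $[0,1]^d$, stopping at cubes that are
far or small, and keep those that meet $\cD_\delta$. The parent of a kept cube is neither
far nor small. So every point of a kept cube is within $C\ell_J$ of $\cD'$, and
$\ell_J\ge c\max\{\delta,h_1\}=ch$. The cube also contains a point outside $\cD'$, so it is
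within $C\ell_J$ of $\partial\cD'$. Hence at most $CN(\ell)$ kept cubes have side $\ell$.
Let $\norm{\xi}\le1$.

On a small cube, require $u_\xi$ to be orthogonal in $L^2(J)$ to all polynomials of degree
less than $q$. Split the Fourier transform of $u_\xi$ at $|\omega|=1/\ell_J$. By
\eqref{eq:rkhs} and Cauchy-Schwarz, the high-frequency part is at most $C\ell_J^\nu$, and
the $q$-th derivatives of the low-frequency part are at most $C\ell_J^{\nu-q}$. So on $J$
the function $u_\xi$ is within $C\ell_J^\nu$ of a polynomial of degree less than $q$. The
$L^2(J)$ projection onto these polynomials is bounded in the supremum norm, uniformly in
$J$ by scaling, and it annihilates $u_\xi$. Hence $\sup_J|u_\xi|\le C\ell_J^\nu$, which is at
most $h_1^\nu$ for a suitable $b$.

On a far cube, require the Taylor polynomial of $u_\xi$ at $c_J$ of degree less than $p$ to
vanish. This takes at most $Cp^\gamma$ conditions, by Lemma \ref{lem:jets} when $\zeta$ is
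an integer. Points of $J$ are at distance at least $\rho_J/2$ from $\cD'$, so
\eqref{eq:interior} gives
\begin{equation*}
  \sup_J|u_\xi|\le(d\ell_J/2)^pC_1^p(\rho_J/2)^{\nu-p}\le2^{-p}\rho_J^\nu
  \le C2^{-p}\ell_J^\nu .
\end{equation*}
This is at most $h_1^\nu$ for some
$p\le C(1+\log_+(\ell_J/h_1))\le CL\,(1+\log_+(\ell_J/h))$.

These conditions imply \eqref{eq:goal}. By \eqref{eq:geom}, their number is at most
\begin{equation*}
  CN(h)L^\gamma\sum_{\text{dyadic }\ell\ge ch}(h/\ell)^{d-1}
  \bigl(1+\log_+(\ell/h)\bigr)^\gamma\le CN(h)L^\gamma .\qedhere
\end{equation*}
\end{proof}

\subsection{The lower bound}

We first construct $p^\gamma$ correlated directions between two balls. The constants must
be uniform as $\theta\to0$, because the lemma will be used after rescaling.

\begin{lemma}\label{lem:local}
Let $0<\theta\le1$, and let $B'$ and $B$ be unit balls whose centers are at distance
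$2\ell$, where $2\le\ell\le2/a$. For every integer $p\ge2\zeta+1$ there are linear maps
$P\mapsto\phi_P$ and $P\mapsto\psi_P$, from $\R^{p^\gamma}$ to the real continuous functions
supported in $B'$ and in $B$ respectively, such that
\begin{itemize}
\item[(i)] $\norm[\infty]{\phi_P}+\norm[\infty]{\psi_P}\le C^p|P|$;
\item[(ii)] $\phi_P$ and $\psi_P$ are orthogonal to all polynomials of degree less than $p$;
\item[(iii)] $\iint\phi_P(x)K_\theta(x-x')\psi_P(x')\dif x\dif x'\ge C^{-p}|P|^2$.
\end{itemize}
Here $C$ depends only on $d$, $\nu$ and $a$.
\end{lemma}

\begin{proof}
By isotropy we may center $B'$ at $\ell e_1$ and $B$ at $-\ell e_1$. Write $x=(x_1,\bar x)$,
and $\zeta=k+\sigma$ with $k$ an integer and $0<\sigma\le1$. Identify $P$ with the coefficient
vector of a real polynomial of degree less than $p$ in each variable. The variables are
$w_1,\dots,w_d$ if $\sigma<1$, and only $w_2,\dots,w_d$ if $\sigma=1$.

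Let $u=1/(6dp)$, and let $g$ be the $3p$-fold convolution of the uniform probability density
on $[-u,u]^d$. It is supported in $B(0,1)$. The derivative of the uniform density on $[-u,u]$
is a measure of total variation $1/u$. So if $\max_j\alpha_j\le3p-2$, then $\partial^\alpha g$
is continuous and bounded by $u^{-|\alpha|-d}$. Define
\begin{equation*}
  \phi_P=(\partial_1/p)^p\,P(\nabla/p)\,g(\cdot-\ell e_1),\qquad
  \phi_P^-(x)=\phi_P(-x_1,\bar x),\qquad
  \psi_P=(\theta^2-\Delta)^k\phi_P^- .
\end{equation*}
No variable is differentiated more than $2p-1+2k\le3p-2$ times, and $1/(up)=6d$. This gives
(i). The factor $\partial_1^p$ gives (ii).

By Parseval's identity, the integral in (iii) equals
\begin{equation*}
  \mathcal I=(2\pi)^{-d}\int\widehat{\phi_P}(\omega)\,
  \overline{\widehat{\phi_P^-}(\omega)}\,(\theta^2+|\omega|^2)^{-\sigma}\dif\omega .
\end{equation*}
Write $\omega=(\omega_1,\bar\omega)$ and $E=(\theta^2+|\bar\omega|^2)^{1/2}$. Then
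\begin{equation*}
  (E^2+\omega_1^2)^{-\sigma}=\int\frac{2t}{t^2+\omega_1^2}\,m_E(\dif t),\qquad
  m_E(\dif t)=
  \begin{cases}
    \dfrac{\sin\pi\sigma}{\pi}\,(t^2-E^2)^{-\sigma}\,\mathbf 1_{t>E}\dif t,&\sigma<1,\\[2mm]
    (2E)^{-1}\times\text{(unit mass at $E$)},&\sigma=1.
  \end{cases}
\end{equation*}
For $\sigma<1$ this is the formula
$z^{-\sigma}=\pi^{-1}\sin(\pi\sigma)\int_0^\infty v^{-\sigma}(z+v)^{-1}\dif v$ with
$v=t^2-E^2$. Now $2t/(t^2+\omega_1^2)$ is the Fourier transform of $e^{-t|x_1|}$, and
$e^{-t|x_1-x_1'|}=e^{-tx_1}e^{tx_1'}$ when $x_1>0>x_1'$. By Fubini's theorem,
\begin{equation*}
  \mathcal I=(2\pi)^{1-d}\iint|\Phi(t,\bar\omega)|^2\,m_E(\dif t)\dif\bar\omega,\qquad
  \Phi(t,\bar\omega)=\int e^{-tx_1-i\bar\omega\cdot\bar x}\phi_P(x)\dif x .
\end{equation*}
The transform $\Phi$ is explicit:
\begin{equation*}
  \Phi(t,\bar\omega)=\Bigl(\frac tp\Bigr)^pP\Bigl(\frac tp,\frac{i\bar\omega}p\Bigr)\,
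  e^{-t\ell}\Bigl(\frac{\sinh ut}{ut}\Bigr)^{3p}
  \prod_{j=2}^d\Bigl(\frac{\sin u\omega_j}{u\omega_j}\Bigr)^{3p}.
\end{equation*}

The integrand in $\mathcal I$ is nonnegative, so we may restrict to
$\bar\omega/p\in[1,2]^{d-1}$. There $p\le E\le2dp$, and each $\sin(u\omega_j)/(u\omega_j)$ is at
least $1/2$. If $\sigma=1$, then $t=E$ carries mass at least $1/(4dp)$. If $\sigma<1$, restrict
further to $t/p\in[2d,2d+1]$, where $m_E$ has density at least $cp^{-2}$. In both cases
$|\Phi|\ge C^{-p}|P(t/p,i\bar\omega/p)|$ on the restricted set. Hence
\begin{equation*}
  \mathcal I\ge C^{-p}\int_\Omega|P(w_1,i\bar w)|^2\dif w,
\end{equation*}
where $\Omega$ is a fixed cube in the $\gamma$ variables on which $P$ depends.

Expand $w\mapsto P(w_1,i\bar w)$ in the orthonormal tensor Legendre basis of $\Omega$. The
$p^\gamma$ basis polynomials involved have monomial coefficients at most $C^p$. The factors of
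$i$ do not change the moduli of the coefficients of $P$. Therefore
$|P|^2\le C^p\int_\Omega|P(w_1,i\bar w)|^2\dif w$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:sharp}]
We show that there are constants $h_*,c_0>0$ and $C_0\ge2$ and an integer $p_0\ge1$ with the
following property. If $p\ge p_0$ is an integer, $0<\bar h\le h_*$ and $\bar h\ge\delta$, then
\begin{equation}\label{eq:claim}
  \min\{\lambda\bar h^{2\nu},1/\bar h\}>C_0^p\,\eps
  \quad\Longrightarrow\quad r^*(\eps,\delta,\lambda)\ge c_0N(\bar h)\,p^\gamma .
\end{equation}
We take any $p_0\ge4\nu+d+1$.

\emph{Step 1: pairs of balls.} Let $T\ge8/a$ be a constant to be chosen. Take
$N_1=N(T\bar h)$ boundary points $z_i$ at mutual distances at least $T\bar h$. For small $h_*$,
the ball $B(z_i,2\bar h/a)$ lies in $[0,1]^d$ and contains two corkscrew balls of radius
$2\bar h$. Halving their radii gives balls $B_i'\subset\cD'$ and $B_i\subset\cD_\delta$.

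Now measure lengths in units of $\bar h$. Since
$K_\theta(\bar hx)=\bar h^{2\nu}K_{\theta\bar h}(x)$, we can rescale $f$ and $\by$ by a common
factor so that the covariance is $K_{\theta'}$, with $\theta'=\theta\bar h\le1$. This does not
change any divergence. The budget on $n/\tau^2$ becomes $\lambda'=c_K\lambda\bar h^{2\nu}$, where
$K=c_KK_\theta$. Lemma \ref{lem:local} applies to each pair $(B_i',B_i)$. For
$\bm P=(P_1,\dots,P_{N_1})\in\R^{N_1p^\gamma}$, put
\begin{equation*}
  \phi=\sum_i\phi_{i,P_i},\qquad\psi=\sum_i\psi_{i,P_i},\qquad
  X=\int\phi f,\qquad Y=\int\psi f .
\end{equation*}

\emph{Step 2: decoupling.} Let $i\ne j$. Let $g_i$ be $\phi_{i,P_i}$ or $\psi_{i,P_i}$, and
likewise $g_j$. The balls that support them are at distance at least $|z_i-z_j|/2$. By (ii), we
may subtract from $K_{\theta'}(\cdot-x')$ its Taylor polynomial of degree less than $p$ at the
center of the ball that supports $g_i$. Lemma \ref{lem:deriv} and (i) then give
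\begin{equation*}
  \Bigl|\iint g_i(x)K_{\theta'}(x-x')g_j(x')\dif x\dif x'\Bigr|
  \le C^p|P_i||P_j|\,|z_i-z_j|^{2\nu-p}.
\end{equation*}
The points $z_i$ are now at mutual distances at least $T$, and $p\ge p_0$, so
$\sum_{j\ne i}|z_i-z_j|^{2\nu-p}\le CT^{2\nu-p}\le CT^{-p/2}$. The terms with $i\ne j$ therefore
contribute at most $C^pT^{-p/2}|\bm P|^2$ in modulus to each of $\Cov(X,Y)$, $\Var X$ and
$\Var Y$. Here $C$ does not depend on $T$. Fix $T$, independently of $p$, so that $C^pT^{-p/2}$
is at most half of the constant $C^{-p}$ in (iii). By doubling and Lemma \ref{lem:pack},
$N_1\ge cN(\bar h)\ge c/\bar h$.

For the diagonal terms of the variances, (i) and (ii) give
$|\hat g_i(\omega)|\le C^p|P_i||\omega|^p$. Use this for $|\omega|\le1$ and Plancherel's theorem
for $|\omega|>1$. Since $p\ge\zeta$, we get
$\Var(\int g_if)\le\int|\hat g_i|^2|\omega|^{-2\zeta}\dif\omega\le C^p|P_i|^2$. Altogether,
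\begin{equation}\label{eq:XY}
  \Cov(X,Y)\ge C^{-p}|\bm P|^2,\qquad
  \Var X+\Var Y+\norm[L^2]{\psi}^2\le C^p|\bm P|^2 .
\end{equation}

\emph{Step 3: a finite design.} Take a cubic lattice with cell volume $v$. Let $\cS'$ and $\cS$
be its points in $\bigcup_iB_i'$ and in $\bigcup_iB_i$, and let $\tau^2=n/\lambda'$, which is zero
if $\lambda=\infty$. Put
\begin{equation*}
  X_v=v\sum_k\phi(x_k')f(x_k'),\qquad Y_v=v\sum_j\psi(x_j)\,y_j .
\end{equation*}
As $v\to0$, we have $\Var X_v\to\Var X$ and $\Cov(X_v,Y_v)\to\Cov(X,Y)$. The noise contributes
$(nv/\lambda')\,v\sum_j\psi(x_j)^2$ to $\Var Y_v$, and $nv\to N_1|B(0,1)|$. So $\Var Y_v$ tends to
$\Var Y+N_1|B(0,1)|\norm[L^2]{\psi}^2/\lambda'$.

These quantities are quadratic forms on a finite-dimensional space, so the convergence is uniform
on $|\bm P|=1$. By \eqref{eq:XY}, for one sufficiently small $v$ and all $\bm P\ne\bm0$, we have
$\Cov(X_v,Y_v)>0$ and
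\begin{equation*}
  \mathrm{Corr}(X_v,Y_v)^2\ge\rho^2:=\frac{C^{-p}}{1+N_1/\lambda'} .
\end{equation*}

\emph{Step 4: counting dimensions.} Write $X_v=\bm b^T\bm f$. The map $\bm P\mapsto\bm b$ is linear
and injective. Since $Y_v$ is a function of $\by$, we have
$\bm b^T\Sy\bm b\le(1-\rho^2)\Var X_v$.

Let $\bQ$ be any matrix with $r\le N_1p^\gamma/2$ columns. The vectors $\bm b$ for which $X_v$ is
uncorrelated with $\bs$ form a space of dimension at least $N_1p^\gamma/2$, and on that space
$\bm b^T\Ss\bm b=\Var X_v$. By the min-max principle, at least $N_1p^\gamma/2$ eigenvalues of
$\Sy^{-1}\Ss$ are at least $(1-\rho^2)^{-1}\ge e^{\rho^2}$. The others are at least one. So
\eqref{eq:logdet} gives
\begin{equation*}
  \E\,\KL(\bQ)\ge\tfrac14N_1\rho^2\ge C^{-p}\min\{N_1,\lambda'\}
  \ge C_0^{-p}\min\{1/\bar h,\lambda\bar h^{2\nu}\}.
\end{equation*}
This proves \eqref{eq:claim}.

\emph{Step 5: choice of $p$ and $\bar h$.} Recall that $e^{L-1}=\min\{\lambda h^{2\nu},1/h\}/\eps$.
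If $e^{L-1}>C_0^{p_0}$, take $\bar h=h$ and the largest $p$ with $C_0^p<e^{L-1}$. Then $p\ge p_0$
and $p\ge cL$, so \eqref{eq:claim} gives $r^*\ge cN(h)L^\gamma$.

Otherwise $L\le C$. Take $p=p_0$ and $\bar h=bh$, where $b>1$ is a constant with
$b^{2\nu}>C_0^{p_0}$. Then $\lambda\bar h^{2\nu}\ge b^{2\nu}\eps>C_0^{p_0}\eps$. If $h_0$ is small
enough, we also have $\bar h\le h_*$ and $1/\bar h>C_0^{p_0}\ge C_0^{p_0}\eps$. So \eqref{eq:claim}
and doubling give $r^*\ge c_0N(bh)\ge cN(h)L^\gamma$.
\end{proof}

\end{document}
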